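\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\eF}{\overline{\mathbb{F}}}
\newcommand{\emin}{\mathfrak{e}_{\min}}
\newcommand{\emax}{\mathfrak{e}_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\intv}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{A Short Proof That Floating-Point Networks\\
Are Interval Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Interval Universal Approximation Over Floats}
\institute{}
\maketitle

\begin{abstract}
The interval universal approximation (IUA) theorem of Hwang, Lee, Park, Park,
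and Saad states that every rounded target function is computed by a
floating-point neural network on which interval analysis is exact: on each box
in $[-1,1]^d$, the analysis returns the true minimum and maximum of the target.
Their proof rests on more than twenty lemmas, many of them bit-level case
analyses.

This paper gives a short, self-contained proof. It works with pairs of
\emph{adjacent} floats, which can be moved along the number line, and then
pulled apart, one float at a time. The argument covers all the formats,
activation functions, and targets of the original theorem. It also shows that
(i)~the Lipschitz-type assumption on the activation function can be replaced by
finiteness; and (ii)~depth seven suffices in every dimension and format.
\keywords{Neural networks \and Floating point \and Universal approximation
\and Interval analysis.}
\end{abstract}

\section{Introduction}
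\label{sec:intro}

\paragraph{\bf Background.}
Interval analysis is one of the cheapest ways to certify that a neural network
is robust. It pushes a box of inputs through the network, one operation at a
time, and returns an interval containing all possible outputs. That interval is
usually too large, so it is natural to ask which functions can be computed by
networks on which the analysis is accurate. Over the reals, the \emph{interval
universal approximation} (IUA) theorem answers that all continuous functions
can, up to any positive error~\cite{baader,wang}. Hwang et al.~\cite{iua} proved
a floating-point IUA theorem in which the target is arbitrary and the error is
zero.

\paragraph{\bf Key challenges.}
The main task is to build exact indicator functions from an activation function
$\sigma$ about which little is known. It has a threshold between two adjacent
floats $\eta$ and $\eta^+$, it vanishes at a float $c_1$, and it takes a value
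of moderate size at a float $c_2$. A network must first \emph{collapse} the two
sides of a threshold to two points, and then \emph{place} these points exactly
at $c_1$ and $c_2$. In~\cite{iua}, collapsing is done by iterating a contraction
through $\sigma$, which calls for Lipschitz estimates in the presence of
rounding. Placing is done by a multiplication, whose rounding errors must be
bounded and then cancelled. These two steps account for most of the proof.

\paragraph{\bf This work.}
We replace both steps by arguments about neighboring floats.
\begin{itemize}
\item \emph{Collapsing.} Adding a suitable constant moves a pair of adjacent
floats to the next such pair. Adding a small constant many times drives a whole
range of floats to a power of two, where the constant is rounded away. Doing
this once on each side of the pair produces an exact step function inside the
sum of a single neuron.
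\item \emph{Placing.} On the way from $c_1$ to $c_2$, a scaled copy of $\sigma$
crosses any given rounding threshold between two adjacent floats. Switching
between these two floats gives a summand that advances one value by one float
and leaves another in place. Induction then pulls two values as far apart as
needed.
\end{itemize}
The outer structure of the network, which passes from half-spaces to boxes to
level sets, is the one used in~\cite{iua}.

\paragraph{\bf Contributions.}
\begin{itemize}
\item We prove the floating-point IUA theorem from the definition of rounding,
using six short lemmas and no external result (\S\ref{sec:proof},
\S\ref{app:constants}).
\item We obtain it under weaker conditions on $\sigma$ and with constant depth
(\S\ref{sec:iua}). Both improvements carry over to provably robust classifiers
(\S\ref{sec:implications}).
\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

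We use the computational model of~\cite{iua}, which this section recalls.

\subsection{Floating Point}

\paragraph{\bf Floating-point numbers.}
Fix integers $E\ge5$ and $3\le M\le 2^{E-1}$. Let $\emax=2^{E-1}-1$ and
$\emin=1-\emax$. The set of finite floats is
\[
\F=\{\pm(s_0.s_1\ldots s_M)_2\times2^{j}\mid s_i\in\{0,1\},\
\emin\le j\le\emax\},
\]
and $\eF$ consists of $\F$, $\pm\infty$, and NaN. Below, floats are finite
unless stated otherwise. We write $x^-$ and $x^+$ for the predecessor and
successor of $x$ in $\F\cup\{\pm\infty\}$. A \emph{gap} is the distance between
two adjacent floats. A float is \emph{even} or \emph{odd} according to the bit
$s_M$ of its representation with the least exponent. We use the constants
\[
\eps=2^{-M-1},\qquad \omega=2^{\emin-M},\qquad
\Omega=2^{\emax+1}(1-\eps),\qquad G=2^{\emax-M}.
\]
Here $\omega$ and $\Omega$ are the least and greatest positive floats, and $G$
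is the greatest gap. Note that $\eps\le\frac1{16}$, $\omega\le2^{-17}$, and
$G\ge\frac12$.

\paragraph{\bf Floating-point operations.}
The function $\rnd$ rounds to the nearest float, with ties to even, and sends
numbers of magnitude at least $\Omega+G/2$ to $\pm\infty$. It is nondecreasing
and commutes with negation. We set $x\oplus y=\rnd(x+y)$ and
$x\otimes y=\rnd(xy)$. As in IEEE-754, $\pm\infty\oplus y=\pm\infty$ for finite
$y$. Sums are evaluated from left to right. The following facts are immediate
from the definitions.
\begin{description}
\item[(F1)] The gaps are the powers of two in $[\omega,G]$. Adjacent floats with
gap $g$ have the form $mg,(m+1)g$ for an integer $m\in[-2^{M+1},2^{M+1})$.
Conversely, $jg$ is a float for each integer $j$ with $|j|\le2^{M+1}$ and
$|jg|\le\Omega$.
\item[(F2)] Adjacent floats have opposite parity, and $\pm\Omega$ are odd. The
two gaps next to a float $y\neq\pm\Omega$ are equal, unless $|y|$ is a power of
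two greater than $2^{\emin}$. In that case $y$ is even, the gap toward zero is
$\eps|y|$, and the other gap is $2\eps|y|$.
\item[(F3)] If $x<y$ are adjacent with gap $g$, and $a$ is a float in $(g/2,g]$,
then $x\oplus a=y$ and $y\oplus(-a)=x$.
\end{description}

\subsection{Neural Networks}

Each output of a floating-point affine transformation has the form
\[
(w_1\otimes x_1)\oplus\cdots\oplus(w_n\otimes x_n)\oplus b,
\qquad w_1,\dots,w_n,b\in\F .
\]
For $\sigma:\eF\to\eF$, a \emph{depth-$L$ $\sigma$-network} is a composition of
$L$ such transformations, with $\sigma$ applied coordinatewise between
consecutive ones.

\subsection{Interval Semantics}

Let $\intv{l,r}=\{x\in\F\cup\{\pm\infty\}\mid l\le x\le r\}$. The
\emph{interval semantics} $\nu^\sharp$ of a network $\nu$ runs $\nu$ on such
intervals. Each occurrence of $\oplus$, $\otimes$, or $\sigma$ returns the
smallest interval that contains all its values on the argument intervals. (It
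returns a special value if NaN is among them, which never happens below.) For
example, when $l'$ and $r'$ are finite,
\begin{equation}
\label{eq:add}
\intv{l,r}\oplus^\sharp\intv{l',r'}=\intv{l\oplus l',\,r\oplus r'}.
\end{equation}
We fix $d\ge1$ and let $\cX=([-1,1]\cap\F)^d$. A \emph{box} is a nonempty product
of intervals contained in $\cX$. We call $\nu$ \emph{exact} for a function
$h:\cX\to\F\cup\{\pm\infty\}$ if
\[
\nu^\sharp(\cB)=\intv{\min h(\cB),\,\max h(\cB)}\qquad\text{for every box }\cB .
\]
Taking one-point boxes shows that $\nu=h$ on $\cX$ in this case.

\section{Interval Universal Approximation Over Floats}
\label{sec:iua}

\subsection{Conditions on Activation Functions}

Let $\kappa=\eps/2+2\eps^2$.

\medskip\noindent\textbf{Condition 1.}
The function $\sigma:\eF\to\eF$ has the following properties.
\begin{description}
\item[(C1)] There are $c_1,c_2\in\F$ with $\sigma(c_1)=0$ and
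$\kappa\le|\sigma(c_2)|<\frac54$, such that $\sigma$ maps every float between
$c_1$ and $c_2$ to a value between $0$ and $\sigma(c_2)$.
\item[(C2)] There is $\eta\in\F$ with $|\eta|<4$ and
$|\sigma(\eta)|,|\sigma(\eta^+)|\ge2^{\emin+2}$, such that for all floats
$x\le\eta$ and $y\ge\eta^+$,
\[
\sigma(x)\le\sigma(\eta)<\sigma(\eta^+)\le\sigma(y)\quad\text{or}\quad
\sigma(x)\ge\sigma(\eta)>\sigma(\eta^+)\ge\sigma(y).
\]
\item[(C3)] $\sigma(x)$ is finite for every $x\in\F$.
\end{description}

Every activation function allowed by \cite[Condition~1]{iua} satisfies this
condition. The first two clauses there are (C1) and (C2) with the additional
requirements
\begin{gather*}
|\sigma(c_2)|\le\tfrac54-2\eps,\qquad
\max\{|c_1|,|c_2|\}\ge2^{\emin+1},\\
|\eta|\in[2^{\emin+5},4-8\eps],\qquad
|\sigma(\eta)|,|\sigma(\eta^+)|\in[2^{\emin+5},2^{\emax-6}|\eta|].
\end{gather*}
The third clause there requires $|\sigma(x)-\sigma(\eta)|\le\lambda|x-\eta|$ and
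$|\sigma(y)-\sigma(\eta^+)|\le\lambda|y-\eta^+|$ for all floats $x\le\eta<y$,
with an explicit bound on $\lambda$. This implies (C3).

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Let $\sigma$ satisfy Condition~1. For every $h:\cX\to\F\cup\{\pm\infty\}$, some
depth-$7$ $\sigma$-network is exact for $h$.
\end{theorem}

Given any $f:\mathbb{R}^d\to\mathbb{R}$, the choice $h=\rnd\circ f$ yields the
IUA theorem \cite[Theorem~1]{iua}, including the case where rounding $f$
overflows.

\subsection{Comparison With the Existing Result}

The depth of the network in~\cite{iua} grows with $\log_{2^M}d$ and with the
number of contraction steps, which depends on $\sigma$ and on the format. The
depth in Theorem~\ref{thm:main} is constant, although we do not claim that seven
is optimal. The class of activation functions is also strictly larger. For
instance, the function equal to $0$ for $x\le0$, to $1$ for $0<x\le1$, and to
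$\Omega$ for $x>1$ satisfies our condition but not that of~\cite{iua}. Both
constructions use very wide layers, and both assume left-to-right summation.

\section{Implication for Provable Robustness}
\label{sec:implications}

The derivation of \cite[Theorem~2]{iua} now gives robust networks of constant
depth.

\begin{corollary}
Let $\sigma$ satisfy Condition~1, and let $\chi:\cX\to\{1,\dots,n\}$ be a
classifier. There is a depth-$7$ $\sigma$-network $\nu$ with $n$ outputs such
that, whenever $\chi$ equals $i$ throughout a box $\cB$, the only point of
$\nu^\sharp(\cB)$ is the $i$-th unit vector.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the indicator function of each class, and place
the networks side by side. Their hidden values are finite (\S\ref{sec:proof}),
so the zero weights between them have no effect. \qed
\end{proof}

An $\ell_\infty$-ball in $\cX$ is a box. Hence interval analysis certifies $\nu$
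on every such ball on which $\chi$ is constant.

\section{Proof of IUA Theorem Over Floats}
\label{sec:proof}

We first fix some conventions and state two basic tools. We then state the two
main lemmas and deduce the theorem from them. The main lemmas are proved in
\S\ref{sec:collapse} and \S\ref{sec:place}.

\paragraph{\bf Constants.}
Negating $\sigma$ together with all weights after the first layer preserves the
interval semantics, so we may assume $\sigma(c_2)>0$. We may also replace $c_2$
by the first float on the way from $c_1$ to $c_2$ at which $\sigma\ge\kappa$.
Let $K=\sigma(c_2)$, and let $\cJ$ be the set of floats between $c_1$ and $c_2$,
inclusive. Then
\begin{equation}
\label{eq:normal}
\sigma(c_1)=0,\qquad \kappa\le K<\tfrac54,\qquad
0\le\sigma<\kappa\ \text{ on }\cJ\setminus\{c_2\}.
\end{equation}
A neuron with zero weights and bias $c_2$ outputs $K$. With such neurons we can
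insert, anywhere in a sum after the first layer, any constant from the set
\[
\cA=\{w\otimes K\mid w\in\F\}\cap\F=-\cA .
\]
The next lemma, proved in \S\ref{app:constants}, says that $\cA$ has elements of
every scale.

\begin{lemma}
\label{lem:constants}
\textup{(a)} For each float $k\in(0,\frac54)$, both $\omega$ and $2\omega$ have
the form $w\otimes k$ with $w\in\F$.
\textup{(b)} For each gap $g$, the set $\cA$ meets $(g/2,g]$. It also meets
$[g,3g/2)$ if $g<G$, and $(g/2,g)$ if $8\omega\le g<G$.
\end{lemma}

\paragraph{\bf Expressions.}
We describe networks by formulas. An \emph{expression of level $1$} has the form
$(w\otimes x_i)\oplus b$. For $\ell\ge2$, an \emph{expression of level $\ell$}
is a sum $\tau_1\oplus\cdots\oplus\tau_n$ of \emph{terms of level $\ell$}, the
empty sum being $0$. Such a term is either a constant in $\cA$ or has the form
$w\otimes\sigma(e)$, where $e$ is an expression of level $\ell-1$ whose interval
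$e^\sharp(\cB)$ has finite endpoints for every box $\cB$.

An expression of level $\ell$ defines a depth-$\ell$ network with the same
interval semantics. Give each occurrence of a term its own neuron, list the
neurons of each layer in order of occurrence, and set all unused weights and
biases to zero. (If a layer is empty, add an unused neuron.) By (C3), all hidden
intervals are finite, so a zero weight contributes $\intv{0,0}$ and changes no
sum.

\begin{definition}
Let $\cS\subseteq\cX$ and $u,v\in\F$. A \emph{$(u,v)$-switch for $\cS$} is an
expression that is exact for the function equal to $u$ outside $\cS$ and to $v$
on $\cS$.
\end{definition}

Thus a $(u,v)$-switch for $\cX\setminus\cS$ is a $(v,u)$-switch for $\cS$.
Exactness is preserved in the following two situations.

\begin{lemma}
\label{lem:exact}
\textup{(a)} Let $e$ be a $(u,v)$-switch for $\cS$. Suppose that $\sigma$ maps
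all floats between $u$ and $v$ to values between $\sigma(u)$ and $\sigma(v)$,
which is automatic if $u$ and $v$ are adjacent. Then $w\otimes\sigma(e)$ is a
$(w\otimes\sigma(u),w\otimes\sigma(v))$-switch for $\cS$, provided these two
products are finite.

\textup{(b)} Let $\tau_1,\dots,\tau_n$ be terms of the same level. Suppose that
$\tau_j$ is exact for $\phi_j\circ h$, where $h$ is a common function and each
$\phi_j$ is nondecreasing with values in $\F$. Then
$\tau_1\oplus\cdots\oplus\tau_n$ is exact for $\Phi\circ h$, where
$\Phi=\phi_1\oplus\cdots\oplus\phi_n$.
\end{lemma}
\begin{proof}
(a) On each interval $e^\sharp(\cB)$, the function $\sigma$ attains its extremes
at the endpoints, and multiplication by $w$ is monotone.
(b) Let $l=\min h(\cB)$ and $r=\max h(\cB)$. Then
$\tau_j^\sharp(\cB)=\intv{\phi_j(l),\phi_j(r)}$. By~\eqref{eq:add}, the sum
evaluates to $\intv{\Phi(l),\Phi(r)}$, and $\Phi$ is nondecreasing. \qed
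\end{proof}

The two main lemmas carry out the collapsing and placing steps of
\S\ref{sec:intro}.

\begin{lemma}
\label{lem:collapse}
Let $u$ and $v$ be adjacent floats, in either order. Every $\cS\subseteq\cX$ has
a $(u,v)$-switch of each level $\ell\ge4$.
\end{lemma}

\begin{lemma}
\label{lem:place}
Every $\cS\subseteq\cX$ has a $(c_1,c_2)$-switch of level $6$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:main}.}
The output neuron counts from $0$ to $h(\bx)$, as in \cite[Lemma~9]{iua}. For
each positive $z\in\F\cup\{+\infty\}$, choose a positive $a_z\in\cA$ with
$z^-\oplus a_z=z$. This is possible by Lemma~\ref{lem:constants}(b) and (F3);
for $z=+\infty$ we have $z^-=\Omega$ and take $a_z\in(G/2,G]$. By
Lemmas~\ref{lem:place} and~\ref{lem:exact}(a) and by~\eqref{eq:normal}, there
are terms of level $7$ that are
\[
\text{a $(0,a_z)$-switch for $\{h\ge z\}$}\quad\text{and}\quad
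\text{a $(0,-a_z)$-switch for $\{h\le-z\}$}.
\]
Add all these terms in order of increasing $z$. At an input $\bx$, the nonzero
terms take the partial sum from $0$ to $h(\bx)$, one float at a time. Every term
is a nondecreasing function of $h(\bx)$, so the sum is exact for $h$ by
Lemma~\ref{lem:exact}(b). \qed

\subsection{Proof of Lemma~\ref{lem:collapse}}
\label{sec:collapse}

A \emph{chain} is a map $x\mapsto x\oplus a_1\oplus\cdots\oplus a_n$ with all
$a_j\in\cA$. Chains are nondecreasing. Applying a chain to an expression of
level at least $2$ only appends terms, so it does not change the level.

\begin{lemma}
\label{lem:shift}
For consecutive floats $x<y<z$, there is $a\in\cA$ such that $x\oplus a=y$,
$y\oplus a=z$, and $0<a\le\max\{y-x,z-y\}$.
\end{lemma}
\begin{proof}
Let $g=z-y$. By (F2), $y-x$ is $g$, $g/2$, or $2g$, and in the last two cases
$y$ is even. We choose $a$ by Lemma~\ref{lem:constants}(b).
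\begin{itemize}
\item If $y-x=g$, take $a\in(g/2,g]$ and apply (F3) twice.
\item If $y-x=g/2$, take $a\in(g/2,g]$. Then $y\oplus a=z$ by (F3), and
$x+a\in(y,y+g/2]$ rounds to $y$.
\item If $y-x=2g$, take $a\in[g,3g/2)$. Then $x+a\in[y-g,y+g/2)$ rounds to $y$.
Since $z$ is odd, the gap above it is $g$, so $y+a\in[z,z+g/2)$ rounds to $z$.
\qed
\end{itemize}
\end{proof}

By iterating this lemma, a chain of positive constants \emph{shifts} any pair of
adjacent floats to any higher such pair. By symmetry, a chain of negative
constants shifts it to any lower pair. Let $R=2^{\emax-1}$.

\begin{lemma}
\label{lem:step}
For all floats $t\in[-R,R)$ and $s<\Omega$, some chain maps all of $\intv{-R,t}$
to $s$ and all of $\intv{t^+,R}$ to $s^+$.
\end{lemma}
\begin{proof}
Let $P\in\{R,2R\}$, so that $\eps P\in\{G/4,G/2\}$. By
Lemma~\ref{lem:constants}(b), there is $a\in\cA\cap(\eps P/2,\eps P)$. The gaps
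inside $[-P,P]$ are at most $\eps P$, whereas the gaps above $P$ and $P^+$ equal
$2\eps P$. Hence adding $a$ strictly increases each float in $[-P,P)$ and fixes
$P$ and $P^+$. By monotonicity, adding it often enough maps $\intv{-P,P}$ to $P$
and fixes $P^+$. We call this chain the \emph{sweep to $P$}. Negating its
constants gives the sweep to $-P$.

We now follow the lower block $\intv{-R,t}$ and the upper block $\intv{t^+,R}$
through three steps.
\begin{enumerate}
\item Shift $(t,t^+)$ up to $(R,R^+)$, and then sweep to $R$. All constants used
lie in $(0,2\eps R]$, so they decrease no value, and they fix $2R$ by (F2). The
shift therefore takes the lower block into $\intv{-R,R}$, and the sweep
collapses it to $R$. The upper block ends inside $\intv{R^+,2R}$.
\item Shift $(R,R^+)$ down to $((-2R)^-,-2R)$, and then sweep to $-2R$. The
lower block goes to $(-2R)^-$ and stays there. The shift increases no value, so
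it takes the upper block into $\intv{-2R,2R}$, and the sweep collapses it to
$-2R$.
\item Shift $((-2R)^-,-2R)$ to $(s,s^+)$. \qed
\end{enumerate}
\end{proof}

With Lemma~\ref{lem:step}, it is enough to put values on the correct side of a
threshold. We call $\cS$ \emph{detectable at level $\ell\ge2$} if there are an
expression $e$ of level $\ell$ and a float $t\in[-R,R)$ such that, for every box
$\cB$, the interval $e^\sharp(\cB)=\intv{l,r}$ lies in $[-R,R]$ and
\begin{equation}
\label{eq:detect}
l>t\iff\cB\subseteq\cS,\qquad\qquad r>t\iff\cB\cap\cS\ne\emptyset .
\end{equation}
Negating all terms of $e$ and replacing $t$ by $-(t^+)$ shows that
$\cX\setminus\cS$ is then detectable at level $\ell$ too. Appending the chain
$T$ of Lemma~\ref{lem:step} to $e$ turns $\intv{l,r}$ into $\intv{T(l),T(r)}$,
and so gives an $(s,s^+)$-switch for $\cS$. Doing the same for the complement,
we conclude that \emph{a set detectable at level $\ell$ has a $(u,v)$-switch of
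level $\ell$ for all adjacent $u,v$.} It remains to detect every set.

\paragraph{\bf Half-spaces.}
We show that $\{x_i>z\}$ and $\{x_i\le z\}$ are detectable at level $2$ for each
float $z\in[-1,1)$. By (F1), we can write
\[
(z,z^+)=(m\delta,(m+1)\delta),\qquad(\eta,\eta^+)=(ng,(n+1)g),
\]
with gaps $\delta\le1$ and $g\le4\eps$. Suppose first that $m$ and $n$ are both
negative or both nonnegative, so that $|n-m|\le2^{M+1}$. Let
\[
w=g/\delta,\qquad b=(n-m)g,\qquad e=(w\otimes x_i)\oplus b .
\]
The weight $w$ is a power of two between $\omega$ and $4\eps/\omega=2^{\emax}$,
hence a float. By (F1), $b$, $mg$, and $(m+1)g$ are floats of magnitude at most
$4$. Thus $e$ is finite and monotone on $[-1,1]$, and it maps $\{z,z^+\}$ onto
$\{\eta,\eta^+\}$ without rounding. If exactly one of $m,n$ is negative, we get
such an $e$ by applying the construction to $-x_i$ and the pair $(-(z^+),-z)$,
which replaces $m$ by $-m-1$.

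Let $p<q$ be the values $\sigma(\eta),\sigma(\eta^+)$ in increasing order. By
(C2), we have $\sigma\ge q$ on one of the rays $\intv{-\Omega,\eta}$,
$\intv{\eta^+,\Omega}$, and $\sigma\le p$ on the other. The expression $e$ maps
one of the two half-spaces, say $\cS$, into the ray where $\sigma\ge q$, and its
complement into the other ray. So $e^\sharp(\cB)$ lies in the former ray exactly
when $\cB\subseteq\cS$, and meets it exactly when $\cB$ meets $\cS$. Since
$|p|,|q|\ge2^{\emin+2}$, both $p/4$ and $q/4$ are floats. Hence
$\frac14\otimes\sigma(e)$ satisfies~\eqref{eq:detect} with $t=p/4$. By (C3), its
endpoints have magnitude at most $\Omega/4<R$.

\paragraph{\bf Unions.}
Let $\cS_1,\dots,\cS_n$ be detectable at level $\ell$, where $n\ge0$. Suppose
that every box contained in $\cS=\bigcup_j\cS_j$ is contained in some $\cS_j$.
We claim that $\cS$ is detectable at level $\ell+1$.

By~\eqref{eq:normal}, there are adjacent $u,v\in\cJ$ with
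$\sigma(u)=0<\sigma(v)<\frac54$. Take a $(u,v)$-switch of level $\ell$ for each
$\cS_j$. Lemmas~\ref{lem:constants}(a) and~\ref{lem:exact}(a) turn it into a
term of level $\ell+1$ that is a $(0,\omega)$-switch for $\cS_j$. Add these
terms. A floating-point sum of zeros and $\omega$'s is positive exactly when
some summand is, and it never exceeds $R$, because $R\oplus\omega=R$.
By~\eqref{eq:add}, the lower endpoint on $\cB$ is thus positive exactly when
$\cB$ lies in some $\cS_j$, and the upper endpoint is positive exactly when
$\cB$ meets some $\cS_j$. This is~\eqref{eq:detect} with $t=0$.

\paragraph{\bf Arbitrary sets.}
The complement of a box $\cC$ is the union of the half-spaces disjoint from
$\cC$. A box disjoint from $\cC$ is separated from it in some coordinate, so it
lies in one of these half-spaces. Hence $\cX\setminus\cC$, and with it $\cC$, is
detectable at level $3$. Any set $\cS$ is the union of \emph{all} boxes
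contained in it, so it is detectable at level $4$. Unions with $n=1$ give every
higher level. This proves Lemma~\ref{lem:collapse}. \qed

\subsection{Proof of Lemma~\ref{lem:place}}
\label{sec:place}

\paragraph{\bf Moves.}
Fix $\cS\subseteq\cX$ and a level $\ell\ge5$. For a gap $g$, use
Lemma~\ref{lem:constants}(b) to choose $w_g>0$ with $w_g\otimes K\in(g/2,g]$. As
$x$ runs through $\cJ$ from $c_1$ to $c_2$, the value $w_g\otimes\sigma(x)$
starts at $0$, stays in $[0,g]$, and ends above $g/2$. So at some two adjacent
floats it takes values $\alpha_g$ and $\beta_g$ with
\begin{equation}
\label{eq:cross}
0\le\alpha_g\le g/2<\beta_g\le g .
\end{equation}
We call the following pairs \emph{moves}:
\[
(a,a)\ \text{ for }a\in\cA,\qquad
(\alpha_g,\beta_g)\ \text{ and }\ (-\beta_g,-\alpha_g)\ \text{ for each gap }g .
\]
For each move $(a,a')$, some term of level $\ell$ is an $(a,a')$-switch for
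$\cS$. This is trivial for constants, and otherwise follows from
Lemmas~\ref{lem:collapse} and~\ref{lem:exact}(a) with the weight $\pm w_g$.
Since $a\le a'$, the term is a nondecreasing function of the indicator of $\cS$.

Call $(u,v)$ \emph{reachable} if it arises from $(0,0)$ by successively adding
moves, using $\oplus$ in each coordinate. By Lemma~\ref{lem:exact}(b), the
corresponding sum of terms is then a $(u,v)$-switch of level $\ell$ for $\cS$.

\paragraph{\bf Reachable pairs.}
We claim that \emph{every pair of floats $u\le v$ other than $(-\Omega,\Omega)$
is reachable}. The proof is by induction on the number of floats in $[u,v]$. If
$u=v$, constant moves lead from $0$ to $u$ one float at a time, by
Lemma~\ref{lem:constants}(b) and (F3). If $u<v$, let $g=u^+-u$ and $g'=v-v^-$.
\begin{enumerate}
\item Suppose that $g'<g$, or that $g'=g$ and $u$ is even. Add
$(\alpha_{g'},\beta_{g'})$ to the reachable pair $(u,v^-)$.
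By~\eqref{eq:cross}, the first coordinate rounds back to $u$, and the second
becomes $v$.
\item Suppose that $g<g'$, or that $g=g'$ and $v$ is even. Symmetrically, add
$(-\beta_g,-\alpha_g)$ to the reachable pair $(u^+,v)$.
\item Otherwise $g=g'$ and both $u$ and $v$ are odd, so all gaps next to them
equal $g$ by (F2). Since $(u,v)\ne(-\Omega,\Omega)$, one of the pairs
$(u^-,v^-)$ and $(u^+,v^+)$ is finite. It spans as many floats as $(u,v)$ and
has even entries, so it is reachable by case 1 or 2. By (F3), a constant move
takes it to $(u,v)$.
\end{enumerate}
This proves the claim. Applying it also to $\cX\setminus\cS$, we obtain a
$(u,v)$-switch for $\cS$ of each level $\ell\ge5$ whenever
$\{u,v\}\ne\{-\Omega,\Omega\}$. Lemma~\ref{lem:place} follows, unless
$\{c_1,c_2\}=\{-\Omega,\Omega\}$.

\paragraph{\bf The extreme pair.}
In the remaining case $\cJ=\F$, and we need one move that avoids a tie.
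By~\eqref{eq:normal}, $\sigma(\eta)$ and $\sigma(\eta^+)$ are distinct floats
below $\kappa=\eps/2+2\eps^2$. The gaps above the float $\eps/2$ are at least
$\eps^2$, so one of these two values is at most $\eps/2$. Let $s$ be the float
closest to $c_2$ with $\sigma(s)\le\eps/2$. Then $s\ne c_1$, so $\cS$ has an
$(s,c_2)$-switch $e$ of level $5$. Between $s$ and $c_2$, the values of $\sigma$
lie in $[\sigma(s),K]$. By Lemma~\ref{lem:exact}(a), the term
$w_G\otimes\sigma(e)$ is therefore an $(\alpha,\beta)$-switch of level $6$ with
\[
0\le\alpha\le\Omega\otimes(\eps/2)=(1-\eps)\,G/2<G/2<\beta\le G .
\]
So $(\alpha,\beta)$ is an additional move at level $6$. It takes the reachable
pair $(-\Omega,\Omega^-)$ to $(-\Omega,\Omega)$. Complementing $\cS$ gives the
opposite order, and Lemma~\ref{lem:place} is proved. \qed

\section{Related Work}
\label{sec:related}

\paragraph{\bf Universal approximation.}
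Foerster~\cite{foerster} observed experimentally that rounding alone lets a
linear network compute nonlinear functions. Pointwise representation theorems
over floats were proved for ReLU and step activations in~\cite{park}, for
general activations in~\cite{almost}, and for arbitrary summation orders
in~\cite{orders}. Gradients are treated in~\cite{grad}. The last three works
allow larger input domains than ours, and \cite{orders} needs only four layers.
These results concern the values of a network at points, and do not make its
interval semantics exact.

\paragraph{\bf Interval universal approximation.}
Baader et al.~\cite{baader} and Wang et al.~\cite{wang} prove IUA theorems over
the reals by slicing the target and combining approximate indicators of boxes.
The closest work is that of Hwang et al.~\cite{iua}, which contains the only
earlier proof over floats that we know of. We take several ideas from it: the
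affine map onto $(\eta,\eta^+)$ (their Lemma~6), the union over all boxes in a
set (Lemma~8), and the output sum that counts through the floats (Lemma~9).
Our Lemma~\ref{lem:constants} is a variant of a lemma in their Appendix~F.
Exploiting rounding in a long sum of constants is also an idea
of~\cite{iua,almost}.

What is new here is the construction of an exact step function from shifts and
sweeps (Lemmas~\ref{lem:shift} and~\ref{lem:step}) and the induction of
\S\ref{sec:place}. They remove the need for the contraction estimates,
floating-point reciprocals, approximate distributive law, and error-correcting
sums of~\cite{iua}. In addition, we treat a box through its complement, so one
union gate suffices, and no hierarchy of counting gates is needed for large $d$.

\appendix

\section{Proof of Lemma~\ref{lem:constants}}
\label{app:constants}

We prove (a) together with the following statement, for a float
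$k\in(0,\frac54)$.
\begin{quote}
$(*)$ If $y,y'$ are floats with $0<y<\Omega k$ and $y'\ge5y/4$, then
$wk\in[y,y']$, and hence $w\otimes k\in[y,y']$, for some float $w$.
\end{quote}
If $k\ge1$, take $w=\omega$ and $w=2\omega$ for (a), and $w=y$ for $(*)$. Now
let $k<1$. For a real $r\in(0,\Omega k)$, let $w$ be the least float with
$wk>r$. Then $0\le w^-k\le r$, and $w-w^-\le\max\{\omega,w^-/8\}$ because
$M\ge3$. Therefore
\[
r<wk\le r+\max\{k\omega,\,r/8\}.
\]
For $r=\omega/2$ and $r=3\omega/2$, this gives $r<wk<r+\omega$, so $wk$ rounds
to $\omega$ and $2\omega$, respectively. For $r=y$ it gives $(*)$, since
$y'-y\ge\max\{\omega,y/4\}$.

For (b), take $k=K$. If $g\le2\omega$, then $g\in\cA$ by (a), which suffices.
Let $g\ge4\omega$. We have
\[
\Omega K\ge\Omega\kappa=(1-\eps)(1+4\eps)\,G/2>(1+2\eps)\,G/2=(G/2)^+ ,
\]
so $(*)$ is available for every positive float $y\le(G/2)^+$. The three
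assertions follow by taking $[y,y']$ to be, respectively,
\[
[(g/2)^+,\,g],\qquad[g,\,5g/4],\qquad[5g/8,\,7g/8].
\]
In the stated ranges of $g$, these endpoints are floats by (F1). For the first
interval, $y'\ge5y/4$ holds because $(g/2)^+\le3g/4$. \qed

\end{document}
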